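# Distribution-free information criteria for non-normalized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normalized models can be compared by the score matching information criterion (SMIC), which is asymptotically unbiased for a fixed regular model and independent samples. We ask how large the penalty must be to bound the risk for every sample size and every joint distribution of the data. The optimal penalty is minus the ground state energy of a Schrödinger operator. For quadratic, trigonometric and Ising models with bounded interactions, a constant times the number of parameters suffices, in every dimension and at every temperature. This yields oracle inequalities with leading constant one under arbitrary dependence and mis-specification. For exponential families on the torus, we compute the limit of the optimal penalty. Its local value is at most the SMIC penalty, with equality exactly when score matching is efficient. For $M$ candidates of smoothness $r$ in dimension $d$, the minimax excess risk from $N$ samples is of order $d\{\log M/(Nd)\}^{r/(r+1)}$.

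## 1 Introduction

A non-normalized model specifies a density only up to a constant factor, $p(x\mid\theta)\propto\exp f_\theta(x)$. Score matching (Hyvärinen, 2005) fits such a model without computing this factor. Matsuda, Uehara and Hyvärinen (2021) corrected the bias of its objective function and obtained SMIC, an approximately unbiased estimator of the Fisher discrepancy.

Unbiasedness for each fixed model does not show that the selected model is good. It also leaves out many situations in which non-normalized models are used: the dimension is large, the candidates are numerous and all wrong, and the data may be a single random field. For normalized models, coding arguments give guarantees in such generality (Shtarkov, 1987; Barron and Cover, 1991). They rely on the fact that densities integrate to one.

In this study, we replace that fact by the positivity of a Schrödinger operator and obtain four results.

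1. Under a condition on the candidates alone, a penalty proportional to the number of parameters plus the code length of the model gives an oracle inequality with leading constant one (Theorem 1). The condition follows from smoothness, with dimension-free constants (Theorem 2).
2. For an exponential family on the torus, the optimal penalty converges to an explicit spectral integral (Theorem 3). This is the counterpart of the stochastic complexity formula of Rissanen (1996), but it has no $\log N$ term.
3. For candidates of finite smoothness, we find the minimax rate of aggregation in Fisher divergence (Theorem 4). It is slower than the usual $\log M/N$.
4. The oracle inequality extends to Ising models (Theorem 5).

Finite-sample bounds for score matching from independent samples were given by Koehler et al. (2023) and Smedira et al. (2026), among others. The closest works are Ghosh et al. (2025) and Yakovlev et al. (2025). They obtain fast rates for noise-corrupted data, using inequalities that bound derivatives of the score error by the error itself. We need such an inequality for all data distributions at once. Our oracle inequality has the form proved by Leung and Barron (2006) for Gaussian regression, and it uses exponential weights (Vovk, 1990). Bayesian selection with the score matching loss was studied by Dawid and Musio (2015) and Jewson and Rossell (2022). Dagan et al. (2021) treated well-specified Ising models with one sample.

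Section 2 reviews score matching and defines valid criteria. Section 3 develops the criterion, and Section 4 evaluates its constant. Sections 5 and 6 treat optimality. Section 7 extends the results to Ising models, and Section 8 concludes.

## 2 Score matching and valid criteria

### 2.1 Score matching and SMIC

Let $\mathcal X$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We regard the sample $x=(x^{(1)},\dots,x^{(N)})$ as one point of $\mathcal X^N$. For a vector field $s$, put $H[s]=2\operatorname{div}s+|s|^2$. A candidate is a smooth function $f$ on $\mathcal X$ with bounded Hessian, representing $e^f$. Define

$$\rho_f=H[\nabla f],\qquad F_f(x)=\sum_t f(x^{(t)}),\qquad H_f=H[\nabla F_f]=\sum_t\rho_f(x^{(t)}).$$

We abbreviate the subscript $f_\theta$ to $\theta$. Score matching minimizes $H_\theta$. SMIC adds to the minimum an estimate of $\operatorname{tr}(IJ^{-1})$, where $I=\operatorname{Cov}(\nabla_\theta\rho_\theta)$ and $J=\mathrm E\nabla^2_\theta\rho_\theta$. Note that

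$$\tfrac12(H_f+H_{f'})=H_{(f+f')/2}+\tfrac14|\nabla F_f-\nabla F_{f'}|^2. \tag{1}$$

Throughout, $Q$ is an arbitrary density on $\mathcal X^N$ with finite Fisher information $\mathcal I(Q)=4\int|\nabla\sqrt Q|^2$. The risk of a vector field is $D(Q,s)=\mathrm E_Q|s-\nabla\log Q|^2$. Integration by parts gives

$$D(Q,f):=D(Q,\nabla F_f)=\mathcal I(Q)+\mathrm E_QH_f .$$

If $Q=q^{\otimes N}$, this equals $ND_{\rm F}(q,f)$, where $D_{\rm F}(q,f)=\mathrm E_q|\nabla f-\nabla\log q|^2$ is the Fisher divergence.

### 2.2 Valid criteria

For $\psi\in C^1_c(\mathcal X^N)$, let

$$\mathcal E_V(\psi)=\int\left(4|\nabla\psi|^2+V\psi^2\right),\qquad \mathcal E_f=\mathcal E_{H_f}.$$

We call a statistic $V$ *valid* if $\mathcal E_V\ge0$. Integration by parts gives

$$\mathcal E_{H[s]}(\psi)=\int|s\psi-2\nabla\psi|^2 . \tag{2}$$

**Lemma 1.** *Let $V$ be locally Lipschitz, bounded below and symmetric in the observations. Then $V$ is valid if and only if $H[\nabla\hat F]\le V$ for some symmetric $\hat F\in C^2(\mathcal X^N)$. In that case, for every $Q$,*

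$$0\le D(Q,\nabla\hat F)\le\mathcal I(Q)+\mathrm E_QV .$$

*Proof.* Sufficiency follows from (2). If $\mathcal E_V\ge0$, there is a positive $\varphi\in C^2$ with $-4\Delta\varphi+V\varphi\ge0$. On the torus this is the ground state, and on Euclidean space it is given by the Allegretto–Piepenbrink theorem (Pinsky, 1995, Chapter 4). Average $\varphi$ over permutations and put $\hat F=2\log\varphi$. Then $H[\nabla\hat F]=4\Delta\varphi/\varphi\le V$. For the last claim, apply (2) to $\sqrt Q$ times a cutoff function and use Fatou's lemma. ∎

Thus a valid criterion is a conservative risk estimate for a non-normalized density $e^{\hat F}$, which need not be integrable on Euclidean space.

For a single model, let $H^*=\min_\theta H_\theta$. The smallest constant penalty that makes $H^*$ valid is

$$R_N=-\inf_{\|\psi\|_2=1}\mathcal E_{H^*}(\psi)=\inf_{s\in C^1}\sup_Q\Big\{D(Q,s)-\inf_\theta D(Q,f_\theta)\Big\}, \tag{3}$$

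where $Q$ ranges over densities for which the inner infimum is finite. Lemma 1 shows that the last expression is at most $R_N$. Conversely, if the supremum equals $c$ for some $s$, then concentrating $Q$ near a point gives $H[s]\le H^*+c$, so $H^*+c$ is valid. Formula (3) is the analogue of Shtarkov's normalized maximum likelihood formula.

## 3 Distribution-free information criterion (DFIC)

### 3.1 Setting and assumptions

Consider finitely many models. Model $m$ is an exponential family $f_\theta=f_{m,0}+\theta^\top T_m$ with $\theta\in\Theta_m$, where $\Theta_m\subset\mathbb R^{k_m}$ is compact and convex with nonempty interior. Then $H_\theta(x)$ is convex in $\theta$. We allow $k_m=0$, so any finite list of candidates is included. Fix $\pi_m>0$ with $\sum_m\pi_m\le1$, and let $\mathcal F$ be the union of the models.

We assume that, for some $\beta>0$ and $\eta\ge0$:

**(C)** For all $f,f'\in\mathcal F$ and all $\psi$,

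$$\beta^{-2}\int|\nabla H_f-\nabla H_{f'}|^2\psi^2\le\tfrac12\mathcal E_f(\psi)+\tfrac12\mathcal E_{f'}(\psi)+N\eta\int\psi^2 .$$

Gradients are taken in $x$. The condition does not involve $Q$. Both sides are sums over observations, so by Fubini's theorem it suffices to check $N=1$.

### 3.2 Exponential weights

Let $w_a(x)>0$ be a probability density in an index $a$, smooth in $x$, where $a$ labels a candidate $f_a$. Write $\mathrm E_w$ for the mean over $a$ and $\operatorname{Var}_w$ for the variance summed over components. Put $\bar H=\mathrm E_wH_{f_a}$ and $\mathcal J=\mathrm E_w|\nabla\log w_a|^2$. Expanding the square and using $\int w_a\,da=1$ gives the IMS localization formula (Cycon et al., 1987):

$$\int\mathcal E_{V_a}(\sqrt{w_a}\,\psi)\,da=\mathcal E_{\mathrm E_wV_a}(\psi)+\int\mathcal J\psi^2 . \tag{4}$$

**Lemma 2.** *Under (C), if $\mathcal J\le\kappa\beta^{-2}\operatorname{Var}_w(\nabla H)$, then*

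$$\mathcal E_{\bar H+N\eta}(\psi)\ge2(1-\kappa)\beta^{-2}\int\operatorname{Var}_w(\nabla H)\psi^2 .$$

*Proof.* Apply (C) to $f_a$, $f_b$ and $\sqrt{w_aw_b}\,\psi$, and integrate over $a,b$. The left side becomes $2\beta^{-2}\int\operatorname{Var}_w(\nabla H)\psi^2$. By (4) for the weights $w_aw_b$, the right side becomes $\mathcal E_{\bar H+N\eta}(\psi)+2\int\mathcal J\psi^2$. ∎

Let $Z_m(t)=\int_{\Theta_m}e^{-tH_\theta}d\theta$, let $\mathrm E_{m,t}$ be the mean under $e^{-tH_\theta}/Z_m(t)$, and let $H_m^*=\min_{\Theta_m}H_\theta$. The next lemma is known (cf. Kalai and Vempala, 2006).

**Lemma 3.** $\mathrm E_{m,t}H_\theta\le H_m^*+k_m/t$.

*Proof.* Translate so that the minimum is $0$ and is attained at $\theta=0$. By convexity, $t^{k_m}Z_m(t)=\int_{t\Theta_m}\exp(-tH_{\theta/t})\,d\theta$ is nondecreasing in $t$. Differentiate its logarithm. ∎

### 3.3 Oracle inequalities

We propose

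$${\rm DFIC}_m=H_m^*+P_m,\qquad P_m=4\beta\{2k_m+\log(1/\pi_m)\}+N\eta .$$

**Theorem 1.** *Under (C), $\min_m{\rm DFIC}_m$ is valid. Let $\hat F$ be the function given by Lemma 1.*

*(a) For every $N\ge1$ and every $Q$,*

$$D(Q,\nabla\hat F)\le\mathcal I(Q)+\mathrm E_Q\min_m{\rm DFIC}_m\le\min_m\Big\{\inf_{\Theta_m}D(Q,f_\theta)+P_m\Big\}.$$

*(b) For $N-1$ independent samples from any $q$, the estimator $\hat f(z)=\hat F(x^{(1)},\dots,x^{(N-1)},z)$ satisfies*

$$\mathrm E\,D_{\rm F}(q,\hat f)\le\min_m\Big\{\inf_{\Theta_m}D_{\rm F}(q,f_\theta)+P_m/N\Big\}.$$

*(c) Suppose that (C) also holds for $\{(f+f_0)/2:f\in\mathcal F\}$ for each $f_0\in\mathcal F$. Let $\tilde m$ minimize $H_m^*+2P_m$, and let $\tilde f$ be the score matching fit in that model. Then, for every $Q$,*

$$\mathrm E_Q|(\nabla F_{\tilde f})(x)-\nabla\log Q(x)|^2\le9\min_m\Big\{\inf_{\Theta_m}D(Q,f_\theta)+P_m\Big\}.$$

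*Proof.* Ordinary posterior weights would cost $k_m\log N$. We avoid this by using two temperatures, an idea related to the localized priors of Catoni (2007). Let $\gamma=1/(4\beta)$. For $a=(m,l,\theta)$ with $l\in\{1,2\}$, put

$$w_a=\frac{\nu_m}{2}\frac{e^{-l\gamma H_\theta}}{Z_m(l\gamma)},\qquad \nu_m\propto\pi_me^{-k_m}\frac{Z_m(2\gamma)}{Z_m(\gamma)},\qquad\sum_m\nu_m=1. \tag{5}$$

Let $\mu_{m,l}=\mathrm E_{m,l\gamma}\nabla H_\theta$, $\mu=\mathrm E_w\nabla H_\theta$ and $g_m=2\mu_{m,2}-\mu_{m,1}$. Then

$$\nabla\log w_a=-\gamma(g_m-\mathrm E_wg_m)-l\gamma(\nabla H_\theta-\mu_{m,l}),$$

and the two terms are uncorrelated under $w$. Since $|g_m-\mu|^2\le5\sum_l|\mu_{m,l}-\mu|^2$,

$$\mathcal J\le10\gamma^2\mathrm E_w|\mu_{m,l}-\mu|^2+4\gamma^2\mathrm E_w|\nabla H_\theta-\mu_{m,l}|^2\le10\gamma^2\operatorname{Var}_w(\nabla H).$$

Hence $\bar H+N\eta$ is valid by Lemma 2.

Let $B_m=\gamma^{-1}[k_m-\log\{Z_m(2\gamma)/Z_m(\gamma)\}]$, so that $\nu_m\propto\pi_me^{-\gamma B_m}$. The quantity $B_m-k_m/\gamma$ is the average of $\mathrm E_{m,t}H_\theta$ over $t\in[\gamma,2\gamma]$. By Lemma 3, $k_m/\gamma\le B_m-H_m^*\le2k_m/\gamma$. Lemma 3 and Jensen's inequality now give

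$$\bar H\le\sum_m\nu_mB_m\le-\frac1\gamma\log\sum_m\pi_me^{-\gamma B_m}\le\min_m\Big\{H_m^*+\frac{2k_m+\log(1/\pi_m)}\gamma\Big\}. \tag{6}$$

This proves validity, and (a) follows from Lemma 1. For $Q=q^{\otimes N}$, the $N$ observations contribute equally to $D(Q,\nabla\hat F)$ by symmetry. This gives (b).

For (c), fix $f_0$ in model $m_0$ with $D(Q,f_0)<\infty$, and put $u=\nabla F_{\tilde f}-\nabla F_{f_0}$. Apply the validity just proved to the midpoint models. By Lemma 1, (1) and the definition of $\tilde m$,

$$0\le\mathcal I(Q)+\mathrm E_Q\{H_{(\tilde f+f_0)/2}+P_{\tilde m}\}\le D(Q,f_0)+P_{m_0}-\tfrac14\mathrm E_Q|u|^2 .$$

The triangle inequality in $L^2(Q)$ completes the proof. ∎

In (b), the test point enters as an additional observation, as in the improper estimator of Mourtada and Gaïffas (2022). Part (c) requires only ordinary score matching fits.

## 4 Penalty constant for smooth models

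### 4.1 Setting and assumptions

Let $\nabla^jg$ be the tensor of $j$-th derivatives, and let $|\cdot|$ be its Frobenius norm. Fix an integer $r\ge2$ and constants $L>0$ and $K\ge1$. Consider the following conditions for all $f,f'\in\mathcal F$, with $g=f-f'$.

- **(S1)** $\|\nabla^2f\|_{\rm op}\le L$.
- **(S2)** For $j=1,\dots,r$, the map $\nabla^jg$ is Lipschitz with constant $2L^{(j+1)/2}$.
- **(S3)** $|\nabla^{r+1}g|^2\le K\sum_{j=1}^rL^{r+1-j}|\nabla^jg|^2$.

They are inherited by the midpoint families in Theorem 1(c).

### 4.2 Evaluation of the constant

**Theorem 2.** *Under (S1) and (S2), condition (C) holds for every $\beta\ge96r^2L$ with*

$$\eta=dL(24rL/\beta)^r .$$

*If (S3) also holds, then (C) holds with $\beta=192r^2KL$ and $\eta=0$.*

*Proof.* By (2), it suffices to find a vector field $v$ on $\mathcal X$ with

$$H[v]+\beta^{-2}|\nabla\rho_f-\nabla\rho_{f'}|^2\le\tfrac12(\rho_f+\rho_{f'})+\eta. \tag{7}$$

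We build $v$ from a weighted sum of derivatives, as in Bernstein's method for gradient estimates. By rescaling $x$, assume $L=1$.

Put $b=\nabla(f+f')/2$, $\delta z=\operatorname{div}z+b\cdot z$ and $\mathcal L=\delta\nabla$. Let $g_\iota$ run over the $d^j$ entries of $\nabla^jg$, and define

$$a_j=|\nabla^{j+1}g|^2,\quad c_j=\sum_\iota(\mathcal Lg_\iota)^2,\quad y_j=\sum_\iota g_\iota\nabla g_\iota,\quad z_j=\sum_\iota(\mathcal Lg_\iota)\nabla g_\iota-y_{j+1}.$$

Bochner's identity states that

$$\delta\{(\mathcal L\phi)\nabla\phi-\tfrac12\nabla|\nabla\phi|^2\}=(\mathcal L\phi)^2-|\nabla^2\phi|^2+\nabla\phi^\top(\nabla b)\nabla\phi .$$

For $1\le j<r$, this identity, the product rule, (S1) and (S2) give

$$\delta y_j\ge a_j-\sqrt{a_{j-1}c_j},\qquad\delta z_j\ge c_j-a_{j+1}-a_j,$$

$$|y_j|\le2\sqrt{a_{j-1}},\qquad|z_j|\le2\sqrt{c_j}+2\sqrt{a_j}.$$

Set $\tau=6/\beta\le1/(16r^2)$, $t_j=2j\tau$, $\alpha_1=\tau/4$ and $\alpha_{j+1}=2t_j\alpha_j$. For $j<r$ we have $t_j\le1/(8r)$ and $\alpha_{j+1}\le\alpha_j/8$. All sums over $j$ below run from $1$ to $r-1$. Define

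$$z=\sum_j\alpha_j(y_j+t_jz_j),\qquad v=b-z .$$

Using $\sqrt{a_{j-1}c_j}\le(t_j-\tau)c_j+a_{j-1}/\{4(t_j-\tau)\}$, we obtain

$$\delta z\ge\sum_j\alpha_j\Big\{(1-t_j)a_j+\tau c_j-\frac{a_{j-1}}{4(2j-1)\tau}-t_ja_{j+1}\Big\}.$$

For $1\le j<r$, the total coefficient of $a_j$ is at least

$$\alpha_j\Big(1-t_j-\frac j{2j+1}-\frac12\Big)\ge\frac{\alpha_j}{8r}.$$

Therefore

$$2\delta z\ge-\frac{a_0}8+\sum_j\alpha_j\Big(\frac{a_j}{4r}+2\tau c_j\Big)-\alpha_ra_r .$$

Since $\sum_j\alpha_j\le\tau/2$, the Cauchy–Schwarz inequality gives

$$|z|^2\le6\tau\sum_j\alpha_j(a_{j-1}+t_j^2c_j+t_j^2a_j)\le\frac{a_0}{16}+\sum_j\alpha_j\Big(\frac{a_j}{8r}+\tau c_j\Big).$$

Next, $\rho_f-\rho_{f'}=2\mathcal Lg$ and $\partial_i\mathcal Lg=\mathcal L\partial_ig+\partial_ib\cdot\nabla g$. Hence

$$\beta^{-2}|\nabla\rho_f-\nabla\rho_{f'}|^2\le8\beta^{-2}(c_1+a_0)\le\tau\alpha_1c_1+a_0/32 .$$

Finally, (1) gives $H[v]=\frac12(\rho_f+\rho_{f'})-a_0/4-2\delta z+|z|^2$. Combining the last three displays with this identity shows that (7) holds with $\eta$ replaced by

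$$\alpha_ra_r-\frac{a_0}{32}-\sum_j\frac{\alpha_ja_j}{8r}. \tag{8}$$

The first claim follows from $a_r\le4d$ and $\alpha_r\le(4r\tau)^r/4$. If $\beta=192r^2K$, then $K\alpha_r\le\alpha_{r-1}/(8r)\le1/32$, so (S3) makes (8) nonpositive. ∎

This construction also lets us avoid the eigenvalue problem in Lemma 1. Let $v_{ab}$ be the field (7) for $f_a,f_b$, applied to each observation. Let $s$ be its mean under $w_aw_b$ from (5). Then

$$H[s]=\mathrm E\big\{H[v_{ab}]-|v_{ab}-s|^2+2\nabla\log(w_aw_b)\cdot(v_{ab}-s)\big\}\le\mathrm EH[v_{ab}]+2\mathcal J\le\bar H+N\eta .$$

So Theorem 1(a) and (b) hold with this explicit field in place of $\nabla\hat F$.

### 4.3 Examples

**Quadratic interactions.** Let $f(x)=f_0(x)+\mu^\top x+\frac12x^\top Ax$, with a common $f_0$ and $\|\nabla^2f\|_{\rm op}\le L$. This includes Gaussian graphical models and spin glasses with double-well potentials of bounded curvature. Conditions (S1)–(S3) hold with $r=2$ and $K=1$. Thus $\beta=768L$ and $\eta=0$.

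**Circular variables.** Let $f(x)=\sum_{\|\omega\|_1\le p}(\theta_\omega\cos\omega^\top x+\theta'_\omega\sin\omega^\top x)$ on $\mathbb T^d$. Suppose that $\sum_{\omega:\omega_i\ne0}(|\theta_\omega|+|\theta_\omega'|)\le W$ for every $i$, where $W\ge1$. The case $p=2$ contains the multivariate von Mises models.

Viewed as a $d^j\times d$ matrix, $\nabla^{j+1}f$ has absolute row and column sums at most $Wp^{j+1}$. So (S1) and (S2) hold with $L=Wp^2$.

Take $r=2p^2$. A nonzero derivative of $g$ of order $r+1$ involves at most $p$ coordinates, so one coordinate $i$ occurs at least $2p+1$ times. Since $\partial_i\prod_{l=1}^p(\partial_i^2+l^2)g=0$, it is a combination of lower derivatives in the same coordinates. Hence (S3) holds with $K$ depending only on $p$. Thus $\beta=C_pW$ and $\eta=0$.

For pairwise models of either kind, we may compare all graphs $G$ by taking $\pi_G=e^{-1}d^{-2|G|}$, where $|G|$ counts edges. The remainder in Theorem 1(b) is then $O\{\beta(d+|G|\log d)/N\}$, with no relation required between $d$ and $N$.

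**Overcomplete ICA.** Suppose that $\nabla^jf$ has Lipschitz constant at most $j!\,L_0^{(j+1)/2}$ for all $j\ge1$. Taking $r=\max(2,\lceil\log Nd\rceil)$ and $L=r^2L_0$ gives $\beta=96r^4L_0$ and $N\eta\le L$.

For $f(x)=-\sum_b\log\cosh(Ax)_b$ with $\|A\|_{\rm op}\le W$, this holds with $L_0=4W^2$. Indeed, $|\tanh^{(j)}|\le2^jj!$ by Cauchy's estimate, and the $j$-th Hadamard power of $AA^\top$ has norm at most $W^{2j}$. Hence any finite list of such networks, of any widths, admits a penalty of order $W^2r^4$ per bit of description. Identifiability is not needed.

## 5 Limit of the optimal penalty

### 5.1 Setting and assumptions

Consider one smooth family $f_\theta=f_0+\theta^\top T$ on $\mathbb T^d$, with $\Theta\subset\mathbb R^k$ as in Section 3. Assume that the components of $T$ are linearly independent modulo constants. Let $p_\theta$ be the normalized density, $\mathrm E_\theta$ its expectation, and $\mathcal L_\theta=\Delta+\nabla f_\theta\cdot\nabla$.

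Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\mathcal L_\theta$, with eigenfunctions $e_j$ orthonormal in $L^2(p_\theta)$. Define

$$\Gamma=\big(\mathrm E_\theta\nabla T_i\cdot\nabla T_j\big)_{i,j\le k},\qquad u_j=\sqrt{\lambda_j}\,\Gamma^{-1/2}\mathrm E_\theta(Te_j).$$

Then $\sum_ju_ju_j^\top=\mathrm{Id}$. Since $\nabla_\theta\rho_\theta=2\mathcal L_\theta T$ and $J=2\Gamma$, the SMIC penalty under $p_\theta$ is

$$\operatorname{tr}(IJ^{-1})=2\sum_j\lambda_j|u_j|^2 .$$

We compare it with

$$R(\theta)=-\frac1\pi\int_{-\infty}^\infty\log\det\Big(\sum_j\frac{\omega^2}{\omega^2+\lambda_j^2}u_ju_j^\top\Big)d\omega .$$

We use the following standard facts, all uniform in $\theta$.

- The density $p_\theta$ satisfies a Poincaré inequality, and ${\rm KL}(Q\,\|\,p_\theta^{\otimes N})\le C\,D(Q,f_\theta)$ with $C$ independent of $N$. These follow by bounded perturbation and tensorization (Bakry et al., 2014).
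- For each fixed $j$, the quantities $\lambda_j$, $1/\lambda_j$ and $\|e_j\|_{C^2}$ are bounded. The eigenfunction expansion of $\mathcal L_\theta T$ converges in the supremum norm. These follow from the min-max principle and elliptic regularity.

### 5.2 Evaluation of the limit

**Theorem 3.** *The optimal penalty (3) satisfies*

$$\lim_{N\to\infty}R_N=\sup_{\theta\in\Theta}R(\theta).$$

*Moreover, $R(\theta)\le\operatorname{tr}(IJ^{-1})$. Equality holds if and only if score matching is efficient at $\theta$, that is, $J^{-1}IJ^{-1}=\operatorname{Cov}_\theta(T)^{-1}$.*

The quadratic approximation below follows Bogoliubov's theory of the Bose gas (see Lewin et al., 2015). Here the mean-field problem has a continuum of minimizers, and Lemma 2 is used to single out one of them.

*Proof.* **Step 1: (C) holds with $\eta=0$.** Take $N=1$. Let $\bar\theta=(\theta+\theta')/2$, $g=(\theta-\theta')^\top T$ and $\psi=\phi\sqrt{p_{\bar\theta}}$. By (1) and (2), the right side of (C) equals

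$$\mathrm E_{\bar\theta}\big(4|\nabla\phi|^2+|\nabla g|^2\phi^2/4\big).$$

We have $\mathrm E_{\bar\theta}|\nabla g|^2\ge c|\theta-\theta'|^2$ and $\sup|\nabla g|\le C|\theta-\theta'|$. Therefore

$$|\theta-\theta'|^2\,\mathrm E_{\bar\theta}\phi^2\le C\,\mathrm E_{\bar\theta}(|\nabla g|^2\phi^2)+C\operatorname{Var}_{\bar\theta}\phi .$$

The Poincaré inequality and $|\nabla\rho_\theta-\nabla\rho_{\theta'}|\le C|\theta-\theta'|$ give (C) for some $\beta$. Thus $R_N\le8\beta k$ by Theorem 1. Also $R_N\ge0$, by taking $\psi^2=p_\theta^{\otimes N}$ in (3).

**Step 2: truncation.** Fix $\ell$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$, let $U$ have rows $u_1^\top,\dots,u_\ell^\top$, and put

$$Y=\{\Lambda(\mathrm{Id}-UU^\top)\Lambda\}^{1/2},\qquad R^\ell(\theta)=2\operatorname{tr}(\Lambda-Y).$$

Since $\int\log(1+\lambda^2/\omega^2)\,d\omega=2\pi\lambda$,

$$R^\ell(\theta)=-\frac1\pi\int\log\frac{\det(\omega^2+Y^2)}{\det(\omega^2+\Lambda^2)}\,d\omega=-\frac1\pi\int\log\det\Big(\mathrm{Id}-\sum_{j\le\ell}\frac{\lambda_j^2u_ju_j^\top}{\omega^2+\lambda_j^2}\Big)d\omega .$$

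Thus $0\le R^\ell(\theta)\uparrow R(\theta)$. Define

$$\zeta_j=N^{-1/2}\sum_te_j(x^{(t)})\ \ (j\le\ell),\qquad\xi=-N^{-1/2}\Gamma^{-1/2}\sum_t\mathcal L_\theta T(x^{(t)}),\qquad\xi_\ell=U^\top\Lambda^{1/2}\zeta .$$

Under $p_\theta^{\otimes N}$, the difference $\xi-\xi_\ell$ is uncorrelated with $\zeta$. It is a normalized sum of centered terms bounded by some $\epsilon_\ell$, where $\epsilon_\ell\to0$ as $\ell\to\infty$.

Let $\hat\Gamma$ be the empirical version of $\Gamma$. Let $\hat\Lambda_{ij}=\nabla\zeta_i\cdot\nabla\zeta_j$, which is an empirical mean with expectation $\Lambda_{ij}$. We have the exact expansion

$$H_{\theta+v/\sqrt N}=H_\theta-2v^\top\Gamma^{1/2}\xi+v^\top\hat\Gamma v. \tag{9}$$

**Step 3: lower bound.** Let $\theta$ be an interior point. Take $\psi=\phi(\zeta)(p_\theta^{\otimes N})^{1/2}$ with $\phi\in C_c^\infty(\mathbb R^\ell)$. For large $N$, the choice $v=\Gamma^{-1/2}\xi_\ell$ in (9) stays in $\Theta$ on the support of $\psi$. The central limit theorem and bounded second moments give

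$$\limsup_N\mathcal E_{H^*}(\psi)\le\mathrm E\big(4\nabla\phi^\top\Lambda\nabla\phi-|\xi_\ell|^2\phi^2\big),\qquad\|\psi\|_2^2\to\mathrm E\phi^2,$$

where $\zeta$ is standard normal on the right.

Substitute $\zeta=\Lambda^{1/2}y$ and absorb the square root of the Gaussian density into $\phi$. The limiting form becomes that of the harmonic oscillator $-4\Delta+y^\top Y^2y-2\operatorname{tr}\Lambda$, whose spectrum starts at $-R^\ell(\theta)$. Hence $\liminf R_N\ge R(\theta)$.

The integrand defining $R(\theta)$, with its minus sign, is nonnegative. It is continuous in $\theta$ because the resolvent of $\mathcal L_\theta$ is. So $R$ is lower semicontinuous by Fatou's lemma, and the bound extends to boundary points.

**Step 4: localization in $\theta$.** Let $\psi$ be the normalized minimizer in (3). Take $w_\theta\propto e^{-\varepsilon H_\theta}$ with $\varepsilon\le\min\{1,1/(2\beta)\}$, so that $\mathcal J=\varepsilon^2\operatorname{Var}_w(\nabla H)$. Lemma 3 gives $\mathcal E_{\bar H}(\psi)\le k/\varepsilon$. Lemma 2 then gives $\int\mathcal J\psi^2\le\beta^2k\varepsilon$. By (4),

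$$\int\big(\mathcal E_{H^*+R_N}+\varepsilon^2\mathcal E_\theta\big)(\sqrt{w_\theta}\,\psi)\,d\theta\le C\varepsilon .$$

Both forms are nonnegative, and $\int\|\sqrt{w_\theta}\psi\|_2^2\,d\theta=1$. So there are $\theta$ and a normalized $\varphi$, both depending on $N$, with

$$\mathcal E_{H^*}(\varphi)\le-R_N+C\varepsilon,\qquad\mathcal E_\theta(\varphi)\le C/\varepsilon. \tag{10}$$

In particular, $Q=\varphi^2$ satisfies ${\rm KL}(Q\,\|\,p_\theta^{\otimes N})\le C/\varepsilon$.

**Step 5: upper bound.** Fix $\varepsilon$ and $\ell$. All $o(1)$ terms below are uniform in $\theta$. Let

$$S=\big(\zeta,\ \xi,\ \sqrt N(\hat\Gamma-\Gamma),\ \sqrt N(\hat\Lambda-\Lambda)\big).$$

Its gradient is bounded uniformly in $N$. The entropy inequality $\mathrm E_QX\le{\rm KL}(Q\|P)+\log\mathrm E_Pe^X$, Hoeffding's inequality and the Cauchy–Schwarz inequality give

$$Q(|S|>N^{1/10})=o(1),\qquad\mathrm E_Q\big||\xi|^2-|\xi_\ell|^2\big|\le C\epsilon_\ell/\varepsilon, \tag{11}$$

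with $C$ independent of $\ell$.

Put $B=\mathrm{Id}-\Lambda^{-1/2}Y\Lambda^{-1/2}$ and $s=\nabla(F_\theta+\frac12\zeta^\top B\zeta)$. Then

$$(\mathrm{Id}-B)\Lambda(\mathrm{Id}-B)=\Lambda-\Lambda^{1/2}UU^\top\Lambda^{1/2}.$$

Hence, on the set $|S|\le2N^{1/10}$,

$$H[s]-H_\theta=2\operatorname{tr}(B\hat\Lambda)-2\zeta^\top B\Lambda\zeta+\zeta^\top B\hat\Lambda B\zeta=R^\ell(\theta)-|\xi_\ell|^2+o(1).$$

On the same set, (9) gives $H^*\ge H_\theta-|\xi|^2-o(1)$.

Choose smooth functions $\chi_1,\chi_2$ of $|S|/N^{1/10}$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ on $[0,1]$ and $\chi_1=0$ on $[2,\infty)$. The localization formula gives

$$\mathcal E_{H^*}(\varphi)=\mathcal E_{H^*}(\chi_1\varphi)+\mathcal E_{H^*}(\chi_2\varphi)-o(1).$$

By (2), (11) and the preceding two estimates, the first term is at least $-R^\ell(\theta)-C\epsilon_\ell/\varepsilon-o(1)$. The second is at least $-R_N\,Q(|S|>N^{1/10})=-o(1)$. Together with (10),

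$$\limsup_NR_N\le\sup_\theta R(\theta)+C\varepsilon+C\epsilon_\ell/\varepsilon .$$

Let $\ell\to\infty$ and then $\varepsilon\to0$.

**Step 6: comparison with SMIC.** Now take $\ell=\infty$, so that $U$ is an isometry, and let $M_\omega=\omega^2(\omega^2+\Lambda^2)^{-1}$. Jensen's inequality along each eigenvector of $U^\top M_\omega U$ gives

$$\log\det(U^\top M_\omega U)\ge\operatorname{tr}\{U^\top(\log M_\omega)U\}.$$

Equality holds exactly when the range of $U$ is spanned by eigenvectors of $\Lambda$. Integrating over $\omega$ gives $R(\theta)\le2\sum_j\lambda_j|u_j|^2$.

The equality condition says that the estimating function $\mathcal L_\theta T$ is a linear transform of the likelihood score $T-\mathrm E_\theta T$. This is the condition for equality in the Cramér–Rao bound. ∎

For example, the inequality is strict for the von Mises model $f_\theta=\theta\cos x$ whenever $\theta\ne0$, since $\mathcal L_\theta\cos x=-\cos x+\theta\sin^2x$.

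## 6 Minimax rate of aggregation

This section shows that the remainder $\eta$ in Theorem 2 is necessary.

Let $\mathcal F_r$ consist of the smooth $f$ on $\mathbb T^d$ such that $\nabla f,\dots,\nabla^rf$ are 1-Lipschitz. Define

$$A_r(N,M,d)=\sup_{f_1,\dots,f_M\in\mathcal F_r}\ \inf_{\hat f}\ \sup_q\Big\{\mathrm E\,D_{\rm F}(q,\hat f)-\min_mD_{\rm F}(q,f_m)\Big\},$$

where $\hat f$ is any estimator based on $N$ independent samples from $q$.

**Theorem 4.** *For $r\ge2$ and $1\le\log_2M\le dN^{1/(2r+3)}$,*

$$A_r(N,M,d)\asymp d\Big(\frac{\log M}{Nd}\Big)^{r/(r+1)},$$

*with constants depending only on $r$. The lower bound holds even when $q$ is one of the candidates.*

*Proof.* Let $\ell=\lfloor\log_2M\rfloor$. For the upper bound, apply Theorems 1(b) and 2 with sample size $N+1$, $\pi_m=1/M$ and $\beta=96r^2(Nd/\ell)^{1/(r+1)}$.

For the lower bound we use Assouad's method. Fix a nonzero smooth $\phi$ supported in $(0,2\pi)$ whose derivatives of orders $0,\dots,r+1$ are bounded by one. Let $\omega=\lceil(60Nd/\ell)^{1/(2r+2)}\rceil$. The assumption on $M$ gives $d\omega\ge\ell$.

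For $i\le d$ and $0\le j<\omega$, put $\phi_{ij}(x)=\omega^{-r-1}\phi(\omega x_i-2\pi j)$, where $x_i\in[0,2\pi)$. Choose disjoint sets $G_1,\dots,G_\ell$ of $\lfloor d\omega/\ell\rfloor$ pairs $(i,j)$ each. For $\sigma\in\{\pm1\}^\ell$, let

$$f_\sigma=\sum_b\sigma_b\sum_{(i,j)\in G_b}\phi_{ij}.$$

The derivative tensors are diagonal with entries bounded by one, so $f_\sigma\in\mathcal F_r$. The normalized densities are products, with marginals between $e^{-2}/(2\pi)$ and $e^2/(2\pi)$. The same is true along the segments joining the $f_\sigma$.

Let $\sigma,\sigma'$ differ only at $b$. Their Kullback–Leibler divergence is at most twice the largest variance of $\sum_{G_b}\phi_{ij}$ along the segment. This is at most $2e^2(d/\ell)\omega^{-2r-2}$. By Pinsker's inequality, the laws of $N+1$ samples are within total variation distance $1/2$.

Let $Z$ be the test point and $(i,j)\in G_b$. Consider the squared error in coordinate $i$ on the event $\omega Z_i/(2\pi)\in[j,j+1)$. Given $Z_i$, the remaining variables have laws within distance $1/2$ under $\sigma$ and $\sigma'$, while the targets are $\pm\partial_i\phi_{ij}(Z)$. So the two expected errors sum to at least

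$$\frac{e^{-2}}{2\pi}\int(\partial_i\phi_{ij})^2\,dx_i=c_r\omega^{-2r-1}.$$

Sum over the at least $d\omega/2$ pairs and average over $\sigma$. The average risk is at least $c_rd\omega^{-2r}/4$, which has the required order. ∎

It is also necessary that $\hat f$ in Theorem 1(b) may leave the model. Take $f_\theta=\theta\cos x$ with $|\theta|\le1$, so that $\rho_\theta=-2\theta\cos x+\theta^2\sin^2x$. Let $q_\pm$ put masses $(1\pm\varepsilon)/2$ and $(1\mp\varepsilon)/2$ on narrow bumps at $0$ and $\pi$, where $\varepsilon=1/(4\sqrt N)$.

As the bumps shrink, the excess risk of $\theta$ tends to $2\varepsilon(1\mp\theta)$. The two sample laws are within total variation distance $1/2$. Hence every estimator within the model has worst-case excess risk at least $1/(4\sqrt N)$, whereas Theorem 1(b) gives $O(1/N)$.

## 7 Extension to Ising models

Let $f(x)=\mu^\top x+\frac12x^\top Ax$ on $\{\pm1\}^n$, where $A$ is symmetric with zero diagonal. We assume width at most $W$, that is, $|\mu_i|+\sum_j|A_{ij}|\le W$ for all $i$. Several observations form one observation of a block diagonal model, so we take $N=1$. Constants $C$ depend only on $W$.

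Let $x^i$ be $x$ with coordinate $i$ flipped. Write $\psi^i(x)=\psi(x^i)$ and $\partial_i\psi=\psi^i-\psi$. For any function $f$, define

$$r_i=e^{\partial_if/2},\qquad H_f=\sum_ir_i,\qquad\mathcal E_V(\psi)=\sum_x\Big(V\psi^2-\sum_i\psi\psi^i\Big).$$

Here $H_f$ is the objective of minimum probability flow (Sohl-Dickstein et al., 2011) and interaction screening (Vuffray et al., 2016). With $e_i=r_i\psi-\psi^i$, the analogue of (2) is

$$\mathcal E_f=\sum_i\mathcal E_{f,i},\qquad\mathcal E_{f,i}(\psi)=\langle\psi,e_i\rangle=\frac12\sum_x\frac{e_i^2}{r_i}.$$

Thus $D(Q,f)=\mathcal E_f(\sqrt Q)$ is nonnegative and vanishes exactly when $Q\propto e^f$. It equals $\mathrm E_QH_f$ plus a term depending only on $Q$.

**Lemma 4.** *For $f,f'$ of width at most $W$ and $h=H_f-H_{f'}$,*

$$\|A-A'\|_{\rm F}^2\|\psi\|^2+\sum_i\|(\partial_ih)\psi\|^2\le C\{\mathcal E_f(\psi)+\mathcal E_{f'}(\psi)\}.$$

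*Proof.* Assume $\|\psi\|=1$, and denote the sum in braces by $\mathcal E$. Put $B=A-A'$ and $u=\mu-\mu'+Bx$. We have $|u_i|\asymp|r_i-r_i'|$ and $(r_i-r'_i)\psi=e_i-e_i'$. Hence $\|u\psi\|^2\le C\mathcal E$.

Let $\xi_j=x_jr_j$ and $\tilde e_j=x_je_j$, so that $\|\tilde e\|^2\le C\mathcal E$. For any function $G$, summation by parts gives

$$\langle G\psi,\ \xi_j\psi-\tilde e_j\rangle=-\frac12\sum_xx_j(\partial_jG)\psi\psi^j. \tag{12}$$

First take $G=v^\top\xi$, multiply by $v_j$ and sum over $j$. Since $|\partial_j\xi_l|\le C(1_{l=j}+|A_{lj}|)$, we obtain $\|G\psi\|^2\le\|v^\top\tilde e\|^2+C|v|^2$. Summing over the rows of a matrix $S$ with $\|S\|_{\rm op}\le C$ gives

$$\|S\xi\psi\|^2\le C\mathcal E+C\|S\|_{\rm F}^2. \tag{13}$$

Next take $G=u_i$ in (12), multiply by $B_{ij}$ and sum. Since $\langle\psi,\psi^j\rangle\ge e^{-W}-\mathcal E_{f,j}(\psi)$,

$$\langle u\psi,\ B\xi\psi-B\tilde e\rangle=\sum_{i,j}B_{ij}^2\langle\psi,\psi^j\rangle\ge e^{-W}\|B\|_{\rm F}^2-4W^2\mathcal E .$$

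By (13), the left side is at most $C\sqrt{\mathcal E}(\sqrt{\mathcal E}+\|B\|_{\rm F})$. Hence $\|B\|_{\rm F}^2\le C\mathcal E$.

Finally, $r_j(x^i)=r_je^{2A_{ij}x_ix_j}$ for $j\ne i$. With $S_{ij}=\sinh2A_{ij}-\sinh2A'_{ij}$,

$$\partial_ih=\partial_i(r_i-r_i')+\sum_j(r_j-r_j')(e^{2A'_{ij}x_ix_j}-1)+\sum_jr_j(\cosh2A_{ij}-\cosh2A'_{ij})+x_i(S\xi)_i .$$

As vectors indexed by $i$, the first two terms have norm at most $C|u|$. The third is bounded by $C\sum_j|B_{ij}|(|A_{ij}|+|A'_{ij}|)$, so it has norm at most $C\|B\|_{\rm F}$. The fourth is controlled by (13), because $|S_{ij}|\le C|B_{ij}|$. ∎

**Theorem 5.** *Let model $m$ be a compact convex set of dimension $k_m$ of parameters $(\mu,A)$ with width at most $W$. There are a function $\hat F$ and a randomized estimator $\hat A$ such that, for every distribution $Q$, every $m$ and every $f_0$ in model $m$ with interaction matrix $A_0$,*

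$$D(Q,\hat F)\le D(Q,f_0)+C\{k_m+\log(1/\pi_m)\},$$

$$\mathrm E\|\hat A-A_0\|_{\rm F}^2\le C\{D(Q,f_0)+k_m+\log(1/\pi_m)\}.$$

*Proof.* Use the weights (5) with $\gamma\le1$ to be chosen. Fix $x$ and $i$. Put $Y=\partial_iH_\theta-\mathrm E_w\partial_iH_\theta$ and $\sigma_i^2=\mathrm E_wY^2$. The width bound gives $|Y|\le C$. Up to a term independent of $a$, $\partial_i\log w_a$ equals

$$X_a=-l\gamma Y-\log\mathrm E_{m,l\gamma}e^{-l\gamma Y}+\log\mathrm E_{m,2\gamma}e^{-2\gamma Y}-\log\mathrm E_{m,\gamma}e^{-\gamma Y}.$$

Since $|\log\mathrm Ee^{-tY}|\le Ct\,\mathrm E|Y|$ for $0\le t\le2$, we have $|X_a|\le C$ and $\mathrm E_wX_a^2\le C\gamma^2\sigma_i^2$. So the affinity $\kappa_i=\int\{w_a(x)w_a(x^i)\}^{1/2}da$ satisfies

$$1-\kappa_i\le1-\kappa_i^2=\frac{\operatorname{Var}_w(e^{X_a/2})}{\mathrm E_we^{X_a}}\le C\gamma^2\sigma_i^2 .$$

Let $G=\sum_{x,i}\sigma_i^2\psi^2$. Formula (4) now holds with its last term replaced by $\sum_{x,i}(1-\kappa_i)\psi\psi^i$. For the weights $w_aw_b$, replace $\kappa_i$ by $\kappa_i^2$. Both terms are at most $C\gamma^2G$, since $\kappa_i(x)=\kappa_i(x^i)$.

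Applying Lemma 4 as in the proof of Lemma 2 gives $G\le C\mathcal E_{\bar H}(\psi)+C'\gamma^2G$. Thus, for a sufficiently small $\gamma$ depending on $W$,

$$0\le G\le C\mathcal E_{\bar H}(\psi).$$

By the Perron–Frobenius theorem, there is $\varphi>0$ with $\sum_i\varphi^i/\varphi\le\bar H$. Then $\hat F=2\log\varphi$ satisfies $H_{\hat F}\le\bar H$. Since $H_\theta$ is convex in $\theta$, (6) applies and proves the first bound.

For the second, draw $a$ from $w(x)$ and let $\hat A$ be its interaction matrix. Apply Lemma 4 to $f_a$, $f_0$ and $\sqrt{w_aQ}$, and integrate over $a$. With $\psi=\sqrt Q$,

$$\mathrm E\|\hat A-A_0\|_{\rm F}^2\le C\{\mathcal E_{\bar H}(\psi)+D(Q,f_0)+G\}.$$

The bound on $G$ and (6) complete the proof. ∎

For one $k$-dimensional model containing the truth, Dagan et al. (2021) obtained squared error $O(k\log n)$ with high probability and a lower bound of order $k$. Theorem 5 gives $O(k)$ in expectation and allows arbitrary mis-specification.

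## 8 Conclusion

We determined the penalty that score matching needs when nothing is assumed about the data beyond finite Fisher information. For quadratic, trigonometric and Ising models, a penalty of the same form as that of AIC suffices. For exponential families on the torus, the optimal penalty has an explicit limit, whose local value agrees with SMIC exactly in the efficient case. For candidates of finite smoothness, a polynomial loss is unavoidable.

Several questions remain. The numerical constants in Theorem 2 are not optimized, and we make no claim that exponentially many models can be searched efficiently. Sample spaces with boundary, such as that of the truncated Gaussian model, and non-smooth energies are not covered. It would also be useful to find the corresponding optimal penalty for noise contrastive estimation.

## References

- Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
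- Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, **37**, 1034–1054.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Cycon, H. L., Froese, R. G., Kirsch, W. & Simon, B. (1987). *Schrödinger Operators*. Springer.
- Dagan, Y., Daskalakis, C., Dikkala, N. & Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*. arXiv:2004.09370.
- Dawid, A. P. & Musio, M. (2015). Bayesian model selection based on proper scoring rules. *Bayesian Analysis*, **10**, 479–499.
- Ghosh, S., Ignatiadis, N., Koehler, F. & Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR*, **6**, 695–709.
- Jewson, J. & Rossell, D. (2022). General Bayesian loss function selection and the use of improper models. *J. R. Stat. Soc. B*, **84**. arXiv:2106.01214.
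- Kalai, A. T. & Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.*, **31**, 253–266.
- Koehler, F., Heckett, A. & Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Leung, G. & Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, **52**, 3396–3410.
- Lewin, M., Nam, P. T., Serfaty, S. & Solovej, J. P. (2015). Bogoliubov spectrum of interacting Bose gases. *Comm. Pure Appl. Math.*, **68**, 413–471.
- Matsuda, T., Uehara, M. & Hyvärinen, A. (2021). Information criteria for non-normalized models. *JMLR*, **22**. arXiv:1905.05976.
- Mourtada, J. & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, **23**.
- Pinsky, R. G. (1995). *Positive Harmonic Functions and Diffusion*. Cambridge University Press.
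- Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, **42**, 40–47.
- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*, **23**, 175–186.
- Smedira, D., Jayakumar, A., Misra, S., Vuffray, M. & Lokhov, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.
- Sohl-Dickstein, J., Battaglino, P. & DeWeese, M. R. (2011). Minimum probability flow learning. *ICML*.
- Vovk, V. (1990). Aggregating strategies. *COLT*.
- Vuffray, M., Misra, S., Lokhov, A. Y. & Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
- Yakovlev, K., Markovich, A. & Puchkin, N. (2025). Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.
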